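# Kernel Methods for Koopman Eigenfunctions beyond the Native Space: A Universal Stability Law for Gaussian Collocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal eigenfunctions of the Koopman operator can be computed by collocating a linear partial differential equation (PDE) with a Gaussian kernel. Existing error estimates require a solution in the native space of the kernel. Typical eigenfunctions lie outside that space, and on a domain containing a saddle and its attractors the PDE may have no solution at all. We prove a stability estimate for unregularized Gaussian collocation at independent random points. It holds in every dimension and for every nonzero linear differential operator with analytic coefficients. Its exponent does not depend on the operator: it is the Monge–Ampère potential of the sampling law. At every nonresonant analytic sink, sampling an invariant box or ellipsoid from its Chebyshev law gives convergence at the rate of best polynomial approximation. Every other admissible law diverges for some cubic vector field. At Diophantine saddles, an arbitrarily small change of the Chebyshev law recovers a prescribed compact part of the stable manifold at a geometric rate, even when no eigenfunction exists on the sampled domain.

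## 1 Introduction

The Koopman operator describes a nonlinear flow through its linear action on observables [2]. Its principal eigenfunctions give linearizing coordinates and Lyapunov functions near a sink [3]. At a saddle, their zero sets locate stable manifolds and hence stability boundaries [4].

Lee, Hamzi, Hou, Owhadi, Santin and Vaidya [1] compute these eigenfunctions with one linear solve. Following [5], they subtract the linear part. They then take the function of least norm in a reproducing kernel Hilbert space (RKHS) that satisfies the remaining PDE at finitely many points. The method has since been used to construct Lyapunov functions [6].

All experiments in [1] use a Gaussian kernel, and the theory given there does not explain them. The error bound requires the solution to lie in the RKHS, which consists of entire functions and contains no nonzero polynomial [7]. The stability bound [1, Theorem 5] fails in the first example of that paper. In its Duffing example, the eigenfunction does not exist on the sampled square. We verify the last two statements in Section 5.

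Error estimates for kernel collocation are well developed for solutions in the native space [8, 9], and Gaussian kernels then give exponential rates [10]. Estimates outside the native space are available for Sobolev kernels [11]. For a Gaussian of fixed width, the closest results concern interpolation in one variable, where Platte and Driscoll [12] described the Runge phenomenon and Yarotsky [13] treated arbitrary nodes. For Gaussian collocation at random points, almost sure solvability of an unsymmetric scheme is proved in [14].

Our main result, Theorem 1, determines how Gaussian collocation propagates errors. Draw $N$ points $x_i\in\mathbb R^d$ from a law $\mu$, let $k\sim(d!N)^{1/d}$, and let $u$ solve $(dd^cu)^d=\mu$. For every analytic differential operator $L\ne0$, a unit change of the datum at $x_i$ changes $L$ of the computed solution at $x$ by at most
$$\exp\big(k[u(x)-u(x_i)+o(1)]\big).$$
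No well-posedness of $L$ is assumed. Data at high values of $u$ therefore have exponentially little influence at low values. This is why the method can succeed near a saddle while the equation is unsolvable elsewhere.

The proof shows that the power function of collocation nearly solves a variational problem from which $L$ can be removed. It uses the relation between determinants and Monge–Ampère energy due to Berman, Boucksom and Witt Nyström [15, 16]. That independent points should produce a Monge–Ampère potential was conjectured by Berman for volume forms on projective manifolds [17, Conjecture 6.1]. We prove the version needed here as an auxiliary proposition.

Section 2 recalls the eigenfunction problem, and Section 3 sets up the method. Section 4 contains the stability and error estimates. Section 5 gives examples.

## 2 Preliminaries on the Koopman Operator

### 2.1 Principal Eigenfunctions

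Let $\Omega\subset\mathbb R^d$ be compact and convex, with $0$ in its interior. Consider $\dot x=f(x)$, where $f$ is real analytic near $\Omega$ and has a hyperbolic equilibrium at $0$. Write $s_t$ for the flow, $E=\partial f/\partial x(0)$, and $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_d)$ for the eigenvalues of $E$.

**Definition 1.** Let $\mathbf w^\top E=\lambda\mathbf w^\top$ with $\mathbf w\neq0$. A *principal eigenfunction* is a solution of
$$D\phi:=f\cdot\nabla\phi-\lambda\phi=0,\qquad \phi(0)=0,\qquad\nabla\phi(0)=\mathbf w.$$
The eigenvalue $\lambda$ is *nonresonant* if $\alpha\cdot\boldsymbol\lambda\ne\lambda$ for all $\alpha\in\mathbb N^d$ with $|\alpha|\ge2$. The equilibrium is *Diophantine* if $E$ is diagonalizable and $|\alpha\cdot\boldsymbol\lambda-\lambda_j|\ge C^{-1}|\alpha|^{-C}$ for all such $\alpha$ and all $j$.

Complex eigenvalues are allowed.

### 2.2 Decomposition of the Eigenfunctions

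With $G(x)=f(x)-Ex$ and $\phi=\mathbf w^\top x+h$, the problem becomes [1, 5]
$$Dh=-\mathbf w^\top G,\qquad h(0)=0,\qquad\nabla h(0)=0.\tag{1}$$
The following facts are classical; see [18, 19].

**Proposition 1.**

1. Let $E$ be Hurwitz, let $\lambda$ be nonresonant, and let $\Omega$ be forward invariant and attracted to $0$. Then $\phi$ exists and is holomorphic near $\Omega$. For some $m$, every smooth $e=O(|x|^2)$ satisfies $\|e\|_{C^1(\Omega)}\le C\|De\|_{C^m(\Omega)}$.
2. At a Diophantine equilibrium, $\phi$ exists and is holomorphic near $0$. For all small $r$, every holomorphic $e=O(|z|^2)$ satisfies $\sup_{|z|\le r/C}|e|\le C\sup_{|z|\le r}|De|$.

*Proof.* In the first case, $|s_t|+|\nabla s_t|\le Ce^{-at}$ on a complex neighborhood of $\Omega$, for some $a>0$. Choose $m>2$ with $ma>|\lambda|$. By nonresonance, $D$ is invertible on jets with terms of degrees $2,\dots,m-1$. On functions that are $O(|z|^m)$, its inverse is $R\mapsto-\int_0^\infty e^{-\lambda t}R\circ s_t\,dt$. Both assertions follow.

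In the second case, Siegel's theorem gives holomorphic coordinates in which $D$ multiplies $\zeta^\alpha$ by $\alpha\cdot\boldsymbol\lambda-\lambda$. Apply Cauchy's estimates. ∎

## 3 RKHS-based Computational Framework

Throughout, $C$ denotes large constants and $a$ small positive constants. They may change from line to line and do not depend on the number of nodes. We fix a closed ball $\mathbb B\subset\mathbb C^d$, centered at $0$, that contains the $1$-neighborhood of $\Omega$. Balls $B(x,r)$ are complex. The space $\mathcal P_n$ of polynomials of degree at most $n$ has dimension $m_n=\binom{n+d}{d}$.

### 3.1 The Gaussian RKHS

The kernel is $K(x,y)=\exp(-\sum_j(x_j-y_j)^2/2\sigma_j^2)$ with fixed widths. By rescaling we take $\sigma_j=1$. Its complexified RKHS is $\mathcal H=g\mathcal F$, where $g(z)=e^{-z\cdot z/2}$ and $\mathcal F$ has the orthonormal basis $z^\alpha/\sqrt{\alpha!}$. We write $\|gF\|_K=\|F\|$.

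Let $T_n$ denote Taylor truncation at $0$. For $F\in\mathcal F$ and $p\in\mathcal P_n$, the basis gives
$$\sup_{\mathbb B}|F-T_nF|\le\frac{C^n\|F\|}{\sqrt{n!}},\qquad\|p\|\le C^n\sqrt{n!}\,\sup_{\mathbb B}|p|,\qquad\|p(\cdot+z)\|\le e^{|z|\sqrt n}\|p\|.\tag{2}$$

Let $p\in\mathcal P_{2k}$ and $q\in\mathcal P_l$ with $1\le l\le k$. Let $B\subset\mathbb B$ be convex, with inradius at least a fixed negative power of $k$. For large $k$,
$$\|pq\|\le k^{Cl}\|p\|\|q\|,\qquad\|pq\|_{L^2(B)}\ge k^{-Cl}\|q\|\sup_B|p|.\tag{3}$$
The first bound follows from the basis. For the second, Markov's inequality gives a ball of radius $k^{-C}$ in $B$ on which $|p|\ge\frac12\sup_B|p|$. Cauchy's estimates on that ball then bound the coefficients of $q$.

### 3.2 Solving the Linear PDE from Random Data

Let $L\ne0$ be a scalar linear differential operator. Its coefficients and a right-hand side $y$ are assumed holomorphic near the closure of a connected open set $U$, with $\Omega\subset U\subset\mathbb B$.

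**Definition 2.** A probability law $\mu$ on $\Omega$ is *admissible* if it has a density that is bounded below by a positive constant and belongs to $L^q$ for some $q>1$.

Let $x_1,x_2,\dots$ be independent with admissible law $\mu$. Put $Z=\{x_1,\dots,x_N\}$ and define $k$ by $m_k\le N<m_{k+1}$. The collocation solution is
$$h_N=\operatorname{argmin}\{\|h\|_K:\ h(0)=0,\ \nabla h(0)=0,\ Lh(x_i)=y(x_i)\text{ for }i\le N\}.\tag{4}$$
For $L=D$ and $y=-\mathbf w^\top G$, this is the method of [1] with regularization $\eta=0$. In that case we put $\phi_N=\mathbf w^\top x+h_N$.

Set $AF=L(gF)$ and $\mathcal F_0=\{F\in\mathcal F:F=O(|z|^2)\}$. The space $A\mathcal F_0$ is an infinite-dimensional space of analytic functions, so the constraints in (4) are almost surely independent. Hence $h_N=\sum_iy(x_i)\Lambda_i$, where $\Lambda_i$ solves (4) with data $\delta_{ij}$. The *power function* is
$$\Pi_Z(z)=\sup\{|AF(z)|:\ F\in\mathcal F_0,\ AF|_Z=0,\ \|F\|\le1\}.$$
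Its square is a sum of squared moduli of holomorphic functions, so $\log\Pi_Z$ is plurisubharmonic (psh).

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-B})$ for every $B$. Such events hold almost surely for all large $N$.

### 3.3 The Potential of the Sampling Law

Let $dd^c=\frac i\pi\partial\bar\partial$ and $\ell=\frac12\log(1+|z|^2)$, and let $\omega=dd^c\ell$ be the Fubini–Study form on $\mathbb{CP}^d$. Write $\omega_Q=\omega+dd^cQ$. The Monge–Ampère energy $\mathcal E$ is the increasing functional on bounded $\omega$-psh functions with $\mathcal E(0)=0$ and derivative $\omega_Q^d$ at $Q$. We use four known results.

**Proposition 2.** Let $\mu$ be admissible.

1. There is a Hölder continuous $\omega$-psh function $v_\mu$ with $\omega_{v_\mu}^d=\mu$, unique up to a constant [20, Theorem 1.1].
2. If $v$ is $\omega$-psh and $\sup v=0$, then $\int e^{-av}d\mu\le C$. If $v,v'$ are $\omega$-psh and $\|v-v'\|_{L^1}\le1$, then $|\int(v-v')d\mu|\le C\|v-v'\|_{L^1}^a$ [20, 21].
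3. Let $Q$ be bounded and $\omega$-psh, and suppose $J:=\mathcal E(v_\mu)-\mathcal E(Q)+\int(Q-v_\mu)d\mu\le1$. Then $\inf_c\|Q-v_\mu-c\|_{L^1}\le CJ^a$. This combines [22, (1.5), Theorem 1.8, Lemma 1.9] with Poincaré's inequality.
4. Let $O\subset\mathbb C^d$ be a domain and $O'\subset O$ compact. If $v\le0$ is psh on $O$ and $\sup_{O'}v\ge-1$, then $\int_{O'\cap\mathbb R^d}e^{-av}dx\le C$. This is the exponential estimate of [23] for the Monge–Ampère measure of $\sum_j|\operatorname{Im}z_j|$.

We call $u=v_\mu+\ell$ the *potential* of $\mu$. Its sublevel sets in $\mathbb C^d$ are compact.

The extremal function $V_\Omega$ is the largest psh function that is at most $\ell+O(1)$ and is nonpositive on $\Omega$. It is continuous and vanishes exactly on $\Omega$. It is the potential of the *equilibrium law* $\mu_\Omega=(dd^cV_\Omega)^d$. For $\Omega=[-1,1]^d$,
$$V_\Omega(z)=\max_j\log\Big|z_j+\sqrt{z_j^2-1}\Big|,\qquad d\mu_\Omega=\prod_j\frac{dx_j}{\pi\sqrt{1-x_j^2}}.$$
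For the unit ball, the density is proportional to $(1-|x|^2)^{-1/2}$ [24, 25]. These Chebyshev laws of boxes and ellipsoids are admissible.

## 4 Error Estimates

We first describe polynomials that vanish at almost as many random points as their degree allows.

**Proposition 3.** There are $a,\theta_0>0$ with the following property. Let $1/n\le\theta\le\theta_0$ and $(1-\theta)m_n\le M<m_n$. With probability at least $1-e^{-\sqrt n}$, every $p\in\mathcal P_n$ vanishing at $x_1,\dots,x_M$ satisfies
$$\mu\Big\{|p|<e^{n(u-\theta^a)}\sup_{\mathbb B}\big(|p|e^{-nu}\big)\Big\}\le\exp(-\theta^{-a}).$$

*Proof.* Put $\delta=\theta^{b}$, where $b>0$ is small compared with the exponents denoted by $C$ below. These exponents do not depend on $b$.

**Step 1: A finite family of weights.** Let $v$ be $\omega$-psh with $\sup v=0$. Average $v$ over the unitary group against a smooth conjugation-invariant approximate identity of radius $\delta$, and multiply by $1-\delta$. The result $Q$ satisfies
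$$\omega_Q\ge\delta\omega,\qquad\|Q\|_{C^3}\le\delta^{-C},\qquad Q\ge v-C\delta,\qquad\|Q-v\|_{L^1}\le C\delta.\tag{5}$$
The third bound is the submean inequality. The fourth follows from the third and from $\int Q\,\omega^d=(1-\delta)\int v\,\omega^d$.

Choose among these functions a $\delta$-net $\mathcal Q$ for the uniform norm, with $\log\#\mathcal Q\le\delta^{-C}$. Every such $v$ then satisfies (5) with some $Q\in\mathcal Q$.

**Step 2: Determinants and energy.** Give $\mathcal P_n$ the norm $\|p\|_Q^2=\int|p|^2e^{-2n(Q+\ell)}\omega^d$. Let
$$B_Q=\sup_{\|p\|_Q=1}|p|^2e^{-2n(Q+\ell)},$$
so that $\int B_Q\,\omega^d=m_n$.

We use the local estimate of [26]. Move a given point to $0$ by a unitary map. Write $Q+\ell=\operatorname{Re}P+H+O(\delta^{-C}|z|^3)$, with $P$ a holomorphic quadratic and $H\ge\delta|z|^2/2$ a Hermitian form. Apply the submean inequality to $|pe^{-nP}|^2$ on $|z|\le n^{-2/5}$, with weight $e^{-2nH}$. Since $\int_{\mathbb C^d}e^{-2nH}(dd^cH)^d=d!/n^d$, we obtain
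$$m_n^{-1}B_Q\,\omega^d\le(1+n^{-1/6})\,\omega_Q^d.\tag{6}$$
The two probability measures in (6) thus differ by at most $2n^{-1/6}$ in total variation. The same holds for $tQ$, $0\le t\le1$.

Fix a basis that is orthonormal for $Q=0$, and let $\mathcal L(Q)$ be $-1/(2nm_n)$ times the logarithm of its Gram determinant for $Q$. Then $\frac d{dt}\mathcal L(tQ)=m_n^{-1}\int QB_{tQ}\,\omega^d$. Integrating in $t$ gives $|\mathcal L(Q)-\mathcal E(Q)|\le\delta$.

**Step 3: A martingale.** For $j<m_n$, take a $Q$-orthonormal basis $(e_\alpha)$ of the polynomials vanishing at $x_1,\dots,x_j$. The function $\psi_j=\frac1{2n}\log\sum|e_\alpha|^2-\ell$ is $\omega$-psh. Gram–Schmidt factorization of the Vandermonde determinant at $x_1,\dots,x_{m_n}$ shows that
$$\Gamma_n=\frac1{m_n}\sum_{j=1}^{m_n}\psi_{j-1}(x_j)-\mathcal L(Q)$$
does not depend on $Q$.

The variables $\psi_{j-1}(x_j)-\int\psi_{j-1}d\mu$ are martingale differences. By Proposition 2(2), they have uniformly bounded conditional exponential moments. Bernstein's inequality shows that their average has modulus at most $\delta$ for all $Q\in\mathcal Q$, except with probability $2\#\mathcal Q\,e^{-a\delta^2m_n}\le e^{-\sqrt n}$. We work outside this event.

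Normalize $\sup v_\mu=0$ and use the weight attached to $v_\mu$. By (6), $\psi_j\le Q+\delta$. With (5) and Proposition 2(2), this gives
$$\Gamma_n\le\int v_\mu\,d\mu-\mathcal E(v_\mu)+C\delta^a.$$

Now scale $p\ne0$ so that $v=\frac1n\log|p|-\ell$ has supremum $0$, and use the weight $Q$ attached to $v$. Then $\|p\|_Q\le e^{Cn\delta}$, so $\psi_j\ge v-C\delta$ for $j\le M$. For the other indices, $\sup\psi_j\ge\min Q$, and hence $\int\psi_jd\mu\ge-\delta^{-C}$. Since $\theta\delta^{-C}\le\delta$,
$$\Gamma_n\ge\int Q\,d\mu-\mathcal E(Q)-C\delta^a.$$
Comparing the two bounds and applying Proposition 2(3) gives $\|v-v_\mu-c\|_{L^1}\le\tau$ for some $c$, where $\tau$ is a positive power of $\theta$.

**Step 4: Pointwise bounds.** Put $\psi=\frac1n\log|p|-c$. On any ball of radius $\tau^{1/4d}$ centered in $2\mathbb B$, the mean of $\psi$ is within $\tau'=C\tau^a$ of the value of $u$ at the center. Thus $\psi\le u+\tau'$, and each such ball contains a point where $\psi\ge u-C\tau'$.

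Apply Proposition 2(4), rescaled, on balls of this radius covering $\Omega$. It yields $\mu\{\psi<u-t\tau'\}\le Ce^{-at}$. Take $t=(\tau')^{-1/2}$. ∎

Apply Proposition 3 with $\theta=1/n$ to all but one of $x_1,\dots,x_{m_n}$. The omitted point is independent of the others. Hence, for $n=k$ and $n=k+1$, w.o.p.
$$\text{all Lagrange polynomials in }\mathcal P_n\text{ for }x_1,\dots,x_{m_n}\text{ are bounded by }C^n\text{ on }\mathbb B.\tag{7}$$

For a general operator, the functions $AF$ are defined only near $\Omega$ and are not closed under multiplication by polynomials. Proposition 3 does not apply to them. Their power function nevertheless has the size predicted by point evaluations. Put
$$|F|_*=\sup_{\mathbb B}|F|e^{-ku},\qquad\kappa=\sup\{|F|_*:\ F\in\mathcal F,\ F|_Z=0,\ \|F\|\le1\}.$$
Neither $u$ nor $\kappa$ depends on $L$.

**Theorem 1 (Universal Stability).** Let $\mu$ be admissible, and let $L\neq0$ have analytic coefficients. There are $\beta>0$ and a deterministic sequence $\varepsilon_N\to0$ such that the following hold w.o.p., where $U_N$ is the complex $k^{-\beta}$-neighborhood of $\Omega$.

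1. We have $C^{-k}\le\kappa\sqrt{k!}\le C^k$, and
$$\Pi_Z\le\kappa e^{k(u+\varepsilon_N)}\text{ on }U_N,\qquad\mu\{\Pi_Z<\kappa e^{k(u-\varepsilon_N)}\}\le k^{-1/\varepsilon_N}.$$
2. For every $i\le N$ and $z\in U_N$,
$$|L\Lambda_i(z)|\le e^{k(u(z)-u(x_i)+\varepsilon_N)},\qquad\|\Lambda_i\|_K\le C^k\sqrt{k!}.$$

*Proof.* All $o(\cdot)$ terms below are deterministic and uniform.

Let $\rho=k^{-b}$, where $b>0$ is sufficiently small in terms of $d$, $L$ and $\mu$. Partition $\Omega$ into $O(\rho^{-d})$ cells $\Omega_j$ of diameter at most $\rho/2$. Choose $\xi_j\in\Omega_j$ and put $B_j=B(\xi_j,\rho)$. By Hoeffding's inequality, w.o.p. every union $\Omega'$ of cells satisfies
$$\big|N^{-1}\#(Z\cap\Omega')-\mu(\Omega')\big|\le k^{-1/4}.\tag{8}$$

**Step 1: A model polynomial.** Some nonzero element of $\mathcal P_{k+1}$ vanishes on $Z$, so (2) gives $\kappa\ge C^{-k}/\sqrt{k!}$. If $F|_Z=0$ and $\|F\|\le1$, then $|T_kF|\le C^k/\sqrt{k!}$ on $Z$. By (7), a bound of the same form holds on $\mathbb B$. This proves the bounds on $\kappa$.

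Put $n=\lceil k+k/\sqrt{\log k}\rceil$. Then $\sqrt{k!/n!}\le e^{-k\sqrt{\log k}/2}$, which decays faster than every exponential in $k$.

Take a nearly extremal $F$ in the definition of $\kappa$. Correct $T_nF$ by the Lagrange polynomials of degree $k+1$, so that it vanishes on $Z$. By (2) and (7), the correction is at most $C^k/\sqrt{n!}$ on $\mathbb B$ and has norm at most $1$. Divide by $2$ and apply Proposition 3 with $\theta=C/\sqrt{\log k}$. We obtain $p_*\in\mathcal P_n$ and $\Sigma\subset\Omega$ with
$$\begin{gathered}p_*|_Z=0,\qquad\|p_*\|\le1,\qquad|p_*|\le\kappa e^{ku}\text{ on }\mathbb B,\\ |p_*|\ge\kappa e^{k(u-o(1))}\text{ on }\Omega\setminus\Sigma,\qquad\mu(\Sigma)\le e^{-(\log k)^a}.\end{gathered}\tag{9}$$

**Step 2: Local inversion of the operator.** We construct a polynomial $\Xi\in\mathcal F_0$ such that, for all $p\in\mathcal P_{2k}$ and all $j$,
$$\|\Xi p\|\le e^{\sqrt k}\|p\|,\qquad\sup_{B_j}|p|\le e^{\sqrt k}\|A(\Xi p)\|_{L^2(4B_j)}.\tag{10}$$

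Let $\nu$ be the order of $A$. After a rotation, the coefficient $a_0$ of $\partial_1^\nu$ is not identically zero. Its order of vanishing near $\Omega$ is less than some fixed integer $M$.

Every $z\in2B_j$ is the center of a circle of radius at most $\rho$, in a complex line, on which $|a_0|\ge\rho^M$. To see this, choose a line on which the Taylor polynomial of $a_0$ of degree $M-1$ has a coefficient bounded below. Choose a radius in $[\rho/2,\rho]$ at distance at least $\rho/C$ from the moduli of its roots. On that circle the polynomial is at least $\rho^{M-1}/C$, and the remainder is $O(\rho^M)$.

Put $r=\rho^{M+1}$ and $\tau=r^2/2$, and define
$$\Xi(z)=\prod_t(z_1-t)^{\nu+2},$$
where $t$ runs over the points of $\tau(\mathbb Z+i\mathbb Z)$ in the projection of $2\mathbb B$. For small $b$ we have $\deg\Xi\le k^{1/4}$. The first bound in (10) then follows from (2) and (3).

We use the Cauchy–Kovalevskaya estimate [27, Theorem 9.4.5]. Suppose that $F$ is divisible by $z_1^\nu$ and satisfies $\partial_1^\nu F+\sum b_\alpha\partial^\alpha F=R$ on the unit polydisc. Here the sum is over the other derivatives of order at most $\nu$, and the $b_\alpha$ are holomorphic and sufficiently small. Then $|F|\le C\sup|R|$ on the half polydisc.

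Let $\zeta$ lie on one of the circles, and let $t$ be a lattice point nearest to $\zeta_1$. Rescale the polydisc with center $(t,\zeta_2,\dots,\zeta_d)$ and radii $(r^2,r,\dots,r)$ to unit size. After division by the leading coefficient, the other coefficients of $A$ are $O(r\rho^{-M})=O(\rho)$. The estimate therefore bounds $(\Xi p)(\zeta)$. The maximum principle and the submean inequality give
$$\sup_{2B_j}|\Xi p|\le\rho^{-C}\|A(\Xi p)\|_{L^2(4B_j)}.$$

Finally, $|\Xi|\ge(\tau/2)^{\deg\Xi}$ when $z_1$ lies on the boundary of a square of side $\tau$ centered at a lattice point. The maximum principle in $z_1$ completes the proof of (10).

**Step 3: A determinant inequality for the power function.** We treat two problems together.

- The *collocation problem* has space $\mathcal F_0$, operator $A$ and balls $4B_j$.
- The *reference problem* has space $\mathcal P_{2k}$ with the norm of $\mathcal F$, the identity operator and balls $B_j$. Its objects carry the superscript $0$.

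We write the argument for the first problem. For the second, replace $\Xi$ by $1$.

Let $\Delta(Z)$ be the logarithm of the Gram determinant of the functionals $F\mapsto AF(x_i)$. Define
$$W_j=\Big\lceil\log\sup_{4B_j}\Pi_Z\Big\rceil,\qquad S_W(F)=\sum_je^{-2W_j}\|AF\|_{L^2(4B_j)}^2,$$
and put $W(x)=W_j$ on $\Omega_j$. We identify quadratic forms with operators; $S_W$ has finite trace. We claim that w.o.p.
$$\log\det(I+S_W)+2\sum_iW(x_i)\le\Delta(Z)+k^{1-a}N.\tag{11}$$

For any set of at most $N$ nodes, there is a nonzero $p\in\mathcal P_{k+1}$ such that $A(\Xi p)$ vanishes on it. We have $\sup_{B_j}|p|\ge(\rho/C)^{k+1}\sup_{\mathbb B}|p|$. By (2) and (10), the weight of any such set satisfies
$$-\tfrac34k\log k\le W_j\le C.\tag{12}$$
There are at most $\exp(C\rho^{-d}\log k)$ integer vectors in this range.

Fix one of them, $W'$. Let $\Pi_i$ be the power function of $x_1,\dots,x_i$ for the squared norm $\|F\|^2+S_{W'}(F)$. By (12), the psh function $v=\log\Pi_i/(k\log k)$ is at most $C$ on $U$, and its supremum on a fixed compact subset of $U$ is at least $-C$.

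For any such $v$, the function $X(x)=\sup_{B(x,5\rho)}v-v(x)$ satisfies
$$\int e^{aX}d\mu\le C,\qquad\int X\,d\mu\le\rho^a.\tag{13}$$
The first bound follows from Proposition 2(4) and Hölder's inequality.

For the second, let $v_0\le0$ be subharmonic in the disc of radius $4$. Its Riesz representation gives
$$\int_{-1}^1|v_0(t+\zeta)-v_0(t)|\,dt\le C|\zeta|^{1/2}\int_{-1}^1|v_0|\,dt\qquad(|\zeta|\le1).$$
Apply this, at a fixed small scale, on the lines $x+\mathbb Ce$ with $x,e$ real. Integrate over the transverse variables using Proposition 2(4), and treat real and imaginary shifts in turn. We get $\int_\Omega|v(x+\zeta)-v(x)|dx\le C|\zeta|^{1/2}$ for small $\zeta\in\mathbb C^d$. The submean inequality now gives $\int_\Omega X\,dx\le C\rho^{1/2}$. Hölder's inequality and the exponential moment prove (13).

Let $X_i$ be the value at $x_i$ of the function $X$ attached to $\Pi_{i-1}$. By (13) and Bernstein's martingale inequality, $\sum_iX_i\le2\rho^aN$ except with probability $\exp(-\rho^{2a}N/C)$. For small $b$, this holds w.o.p. for all $W'$ simultaneously. We may therefore take $W'=W$.

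Let $\mathcal V=\{F\in\mathcal F_0:AF|_Z=0\}$. By the definition of $W$, the form $S_W|_{\mathcal V}$ has trace at most $\sum_j\operatorname{vol}(4B_j)\le1$. Hence $\Pi_i\ge\Pi_Z/\sqrt2$ for all $i\le N$. By Gram–Schmidt, the logarithmic Gram determinant for the modified norm is
$$\Delta_W(Z)=2\sum_i\log\Pi_{i-1}(x_i)\ge2\sum_i\big(W(x_i)-2-X_i\,k\log k\big).$$
The Schur complement formula gives
$$\Delta_W(Z)+\log\det(I+S_W)=\Delta(Z)+\log\det(I+S_W|_{\mathcal V})\le\Delta(Z)+1.$$
These two relations prove (11).

**Step 4: Removing the operator.** Let $S^0_W$ be the reference form with the *collocation* weight $W$. By (10) and the min–max principle,
$$\log\det(I+S_W^0)\le\log\det(I+S_W)+C\sqrt k\,N.$$

In the other direction, use the *reference* weight to define $R(F)=\sum_ie^{-2W^0(x_i)}|AF(x_i)|^2$. Cauchy's estimates, (2) and (12) give
$$R(F)\le k^CS^0_{W^0}(T_{2k}F)+\|F\|^2.$$
Since $R$ has rank $N$, it follows that
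$$\Delta(Z)-2\sum_iW^0(x_i)\le\log\det(I+R)\le\log\det(I+S^0_{W^0})+CN\log k.$$
Combining these bounds with (11) for both problems yields
$$\log\det(I+S^0_W)+2\sum_iW(x_i)\le\Delta^0(Z)+k^{1-a}N.\tag{14}$$
The operator now enters only through $W$.

For $Y\subset Z$ and $p\in\mathcal P_{2k}$, put $R_Y(p)=\sum_{x\in Z\setminus Y}e^{-2W(x)}|p(x)|^2$. Then
$$\Delta^0(Z\setminus Y)-2\sum_{Z\setminus Y}W\le\log\det(I+R_Y).$$
Hadamard's inequality gives $\Delta^0(Z)\le\Delta^0(Z\setminus Y)+2\sum_Y\log\Pi^0_{Z\setminus Y}$. Thus (14) implies, for every $Y\subset Z$,
$$\log\frac{\det(I+S_W^0)}{\det(I+R_Y)}\le2\sum_{x\in Y}\big(\log\Pi^0_{Z\setminus Y}(x)-W(x)\big)+k^{1-a}N.\tag{15}$$
By the submean inequality, $R_Y\le k^CS^0_W$. All eigenvalues of $I+S_W^0$ relative to $I+R_Y$ are therefore at least $k^{-C}$. From now on, $a\le1/2$ is the fixed exponent in (15).

**Step 5: A lower bound on every cell.** Suppose that $p\in\mathcal P_n$ has $\|p\|\le1$, and that $|p|\le e^W$ at all nodes outside a set $Y$ with $\#Y\le N(\log k)^{-2d-2}$. We claim that
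$$\log\sup_{B_j}|p|\le W_j+Ck/\log k\qquad\text{for every }j.\tag{16}$$

Let $l=\lfloor k/\log^2k\rfloor$, so that $p\mathcal P_l\subset\mathcal P_{2k}$. For $q\in\mathcal P_l$, (3) gives
$$\|pq\|^2+R_Y(pq)\le k^{Cl}\|q\|^2,\qquad S_W^0(pq)\ge k^{-Cl}e^{-2W_j}\|q\|^2\sup_{B_j}|p|^2.$$
By min–max, the left side of (15) is at least
$$2m_l\Big(\log\sup_{B_j}|p|-W_j-Cl\log k\Big)-CN\log k.$$
By (12), its right side is at most $CkN(\log k)^{-2d-1}$. Since $m_l\ge N(\log k)^{-2d}/C$, this proves (16).

Apply (16) to $p_*$, with $Y$ empty. By (9),
$$W_j\ge\log\kappa+k(u(\xi_j)-o(1))\tag{17}$$
for every cell not contained in $\Sigma$. By (8) and (9), the remaining cells contain at most $N(\log k)^{-2d-2}$ nodes.

Now fix any $j$. The density of $\mu$ is bounded below, so there is $\xi\in\Omega\setminus\Sigma$ with $|\xi-\xi_j|=o(1)$. Put
$$p=e^{-\varepsilon k}p_*(\cdot+\xi-\xi_j),$$
where $\varepsilon\to0$ sufficiently slowly. By (2) and (9), $\|p\|\le1$, and $|p|\le e^W$ on all cells not contained in $\Sigma$. So (16) applies to $p$. Evaluating at $\xi_j$ proves (17) for every cell.

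**Step 6: The upper bound.** Let $Y$ consist of the $\lceil Nk^{-a/2}\rceil$ nodes where $W-ku$ is largest. Choose a polynomial $q$ of norm $1$ and degree $l\le Ck^{1-a/2d}$ that vanishes on $Y$.

Let $p\in\mathcal P_{2k}$ have norm $1$ and vanish on $Z\setminus Y$. Then $pq$ vanishes on $Z$, so $|pq|_*\le k^{Cl}\kappa$. Since $u$ is Hölder continuous, $ku$ varies by $O(1)$ within distance $k^{-C}$ of a point where $|p|_*$ is attained. Applying (3) there gives $|pq|_*\ge k^{-Cl}|p|_*$. Hence
$$\log\Pi^0_{Z\setminus Y}\le\log\kappa+ku+o(k).$$

The left side of (15) is at least $-CN\log k$. So the mean of $W-ku$ over $Y$ is at most $\log\kappa+o(k)$. By the choice of $Y$, the same bound holds at every node outside $Y$. By (8), the cells containing no such node have total volume at most $Ck^{-a/2}$. On all other cells,
$$\Pi_Z\le\kappa e^{k(u+o(1))}.\tag{18}$$

To remove the exceptional cells, put $\beta=\min(a/2d,b/2)$ and $r=k^{-\beta/2}$. Fix $x\in\Omega$ and $F\in\mathcal V$ of norm $1$. A Taylor polynomial of degree $Ck$ approximates $AF$ within $k^{-2k}$ on $B(x,2r)$.

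The convex body $\Omega\cap B(x,r)$ has inradius at least $r/C$. The exceptional cells occupy a fraction $\vartheta\le Ck^{-a/4}$ of it. By the Remez inequality [28], passing from their complement to the whole body increases the maximum of the polynomial by at most the factor $\exp(Ck\vartheta^{1/2d})$. Passing to complex points at distance $r^2$ costs at most $\exp(Ck\sqrt r)$, because the extremal function of a convex body is $\frac12$-Hölder [24]. Both factors are $e^{o(k)}$. Thus (18) holds on all of $U_N$.

**Step 7: Exceptional sets and cardinal functions.** The function $H(t)=\sup_{B(\xi_j,t)}\log\Pi_Z$ is increasing and convex in $\log t$. By (17) and (18), $H(\sqrt\rho)-H(4\rho)\le\varepsilon k$ with $\varepsilon\to0$. Hence
$$H(8\rho)-H(4\rho)\le C\varepsilon k/\log k.$$
Proposition 2(4), rescaled to $8B_j$, gives
$$\big|\{x\in\Omega_j:\log\Pi_Z(x)<H(8\rho)-\sqrt\varepsilon\,k\}\big|\le C\rho^dk^{-1/(C\sqrt\varepsilon)}.$$
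Sum over $j$ and use (17) and Hölder's inequality. This proves part 1.

For part 2, let $Z_i=Z\setminus\{x_i\}$. The minimality of $\Lambda_i$ gives
$$\|\Lambda_i\|_K=\frac1{\Pi_{Z_i}(x_i)},\qquad|L\Lambda_i(z)|\le\frac{\Pi_{Z_i}(z)}{\Pi_{Z_i}(x_i)}.$$
Apply part 1 to $Z_i$. The point $x_i$ is independent of $Z_i$, so w.o.p. it avoids the exceptional set. The factor $\kappa$ cancels in the ratio. A union bound over $i$ finishes the proof. ∎

The next estimate requires a solution only on a sublevel set of $u$. That set need not contain $\Omega$.

**Theorem 2 (Residual Estimate).** Let $c\ge u(0)$. Suppose that $h=O(|z|^2)$ is holomorphic near $\{u\le c\}$ and satisfies $Lh=y$ near $\Omega\cap\{u\le c\}$. Then, almost surely, $\|h_N\|_K\le C^k\sqrt{k!}$ for large $N$, and
$$|Lh_N-y|\le e^{k(u-c+o(1))}\quad\text{uniformly on }U_N.$$
The same bound holds on $\Omega$ for each fixed derivative of $Lh_N-y$.

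*Proof.* The norm bound follows from Theorem 1(2) and does not use $h$.

For the residual we use the standard $\bar\partial$ construction of polynomial approximants. Fix $\varepsilon>0$ and put $j=\lfloor(1-\varepsilon)k\rfloor$. Let $\chi$ be a cutoff supported in the domain of $h$ and equal to $1$ near $\{u\le c\}$. Hörmander's estimate [29, Theorem 4.4.2], with the psh weight $2ju+2(d+1)\log|z|$, gives a solution of $\bar\partial v=(h/g)\bar\partial\chi$ with
$$\int|v|^2e^{-2ju}|z|^{-2d-2}(1+|z|^2)^{-2}\le Ce^{-2jc}.$$

The function $p=\chi h/g-v$ is entire. The integral bound shows that $p\in\mathcal P_{j+2}\cap\mathcal F_0$, and with (2) that $\|p\|\le C^k\sqrt{j!}$. Apply Cauchy's estimates on small balls to $v$ where $u\le c$, and to $p$ where $u\ge c$. For large $N$ this gives
$$|Ap-y|\le e^{k(u-c+C\varepsilon)}\quad\text{on }U_N.$$

Let $F$ be the orthogonal projection of $p$ onto $\mathcal V$. Then
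$$Lh_N-y=(Ap-y)+\sum_i(y-Ap)(x_i)\,L\Lambda_i-AF.$$
By Theorem 1(2), the sum is at most $Ne^{k(u-c+C\varepsilon+\varepsilon_N)}$. By Theorem 1(1), $|AF|\le\Pi_Z\|p\|\le C^k\sqrt{j!/k!}$, which decays faster than every exponential. Let $\varepsilon\to0$. Derivatives cost only powers of $k$, by Cauchy's estimates in $U_N$. ∎

We now return to the eigenfunction problem (1).

**Theorem 3 (Sinks).**

1. Assume the hypotheses of Proposition 1(1), and let $\mu=\mu_\Omega$ be admissible. Let $c_*\in(0,\infty]$ be the supremum of the $c$ for which $\phi$ extends holomorphically to $\{V_\Omega<c\}$. Then, almost surely,
$$\limsup_{N\to\infty}\|\phi_N-\phi\|_{C^1(\Omega)}^{1/k}\le e^{-c_*}.$$
2. Let $\mu\ne\mu_\Omega$ be admissible. There is a cubic vector field with a globally attracting nonresonant sink in the interior of $\Omega$, for which $\Omega$ is forward invariant and, almost surely, $\|\phi_N\|_{C^1(\Omega)}\ge e^{ak}$ for all large $N$.

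*Proof.* Part 1 follows from Theorem 2 with $u=V_\Omega$ and from Proposition 1(1).

For part 2, note that $u$ is not constant on $\Omega$. Otherwise $u-V_\Omega$ would be constant by the domination principle, and then $\mu=\mu_\Omega$. Translate the origin to an interior point where $u<u_{\max}:=\max_\Omega u$. Choose $\tau\in(0,1)$ and $\delta>0$ such that $u<u_{\max}-2\delta$ on $|z|\le\tau$. Take
$$f(x)=-(1+x\cdot x/\tau^2)\,x,\qquad\lambda=-1,\qquad\mathbf w=e_1.$$

Let $r_N=D\phi_N$. On the line $z=te_1$, with $S=1+t^2/\tau^2$,
$$\frac d{dt}\Big(\frac{\phi_N\sqrt S}{t}\Big)=-\frac{r_N}{t^2\sqrt S}.$$
The differentiated function equals $1$ at $t=0$ and $0$ at $t=i\tau$. Also $r_N=O(t^2)$. Integration and the maximum principle give
$$\sup_{|z|\le\tau}|r_N|\ge2\tau/\pi.\tag{19}$$

Suppose that $\sup_\Omega|r_N|\le e^{\delta k}$ for infinitely many $N$. The entire function $r_N/g$ vanishes on $Z$. By Theorem 1(2), it is bounded by $C^k\sqrt{k!}\,e^{|z|^2}$. Cauchy's estimates at radius $\sqrt n$ bound its Taylor remainder on $\mathbb B$ by $C^k\sqrt{k!/n!}$, with $n$ as in Step 1 above. The correction used there gives $p\in\mathcal P_n$ with $p|_Z=0$ and $\sup_{\mathbb B}|p-r_N/g|\to0$.

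The set $\{u>u_{\max}-\delta/2\}$ has positive $\mu$-measure. Proposition 3 therefore gives $|p|\le e^{k(u-u_{\max}+3\delta/2+o(1))}$ on $\mathbb B$. Thus $r_N\to0$ on $|z|\le\tau$ along these $N$, contradicting (19). ∎

**Remark 1.** By the Bernstein–Walsh–Siciak theorem [30], $e^{-c_*}$ is the rate of best approximation of $\phi$ from $\mathcal P_k$, a space of dimension asymptotic to $N$. Collocation attains it for every fixed kernel width, without oversampling or regularization.

**Theorem 4 (Saddles).** Let $0$ be a Diophantine saddle. Let $\Gamma$ be a nonempty compact forward invariant subset of its stable manifold, contained in the interior of $\Omega$.

1. Suppose that $\Gamma\subset\{u<c\}$, and that $\phi$ extends holomorphically near $\{u\le c\}$ with $D\phi=0$ near $\Omega\cap\{u\le c\}$. Then, almost surely, $\|\phi_N-\phi\|_{C^1(O)}\le e^{-ak}$ for large $N$, on a fixed real neighborhood $O$ of $\Gamma$. If $\lambda$ is the only unstable eigenvalue and is simple, the zero set of $\phi_N$ near $\Gamma$ is a hypersurface within $C^1$ distance $Ce^{-ak}$ of the stable manifold.
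2. Suppose that $\mu_\Omega$ is admissible. For every $\delta\in(0,1)$ there is a law with $(1-\delta)\mu_\Omega\le\mu\le(1+\delta)\mu_\Omega$ for which the hypothesis of part 1 holds.

No assumption is made on the dynamics in the rest of $\Omega$.

*Proof.* **Step 1: Convergence near the saddle.** By Theorem 2, $r_N=D\phi_N$ is at most $e^{-ak}$ on a real ball about $0$. Define $M\ge1$ by $e^{Mk}=\max(e^k,\sup_{\mathbb B}|h_N|)$. Then $|r_N|\le Ce^{Mk}$ on a fixed complex ball about $0$.

The two-constants theorem, applied on complexified real lines, gives $|r_N|\le e^{-ak/2}$ for $|z|\le1/(CM)$. By Proposition 1(2), $|h_N-h|\le Ce^{-ak/2}$ on a ball of comparable radius.

By (2) and the bound on $\|h_N\|_K$, the function $h_N/g$ is within $o(1)$ on $\mathbb B$ of a polynomial of degree $2k$. This polynomial is bounded on the ball just found. Hence $e^{Mk}\le(CM)^{2k}$, which forces $M\le C$. The convergence therefore holds on a fixed complex ball.

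**Step 2: Transport along the flow.** Choose $T$ so that $s_T\Gamma$ lies in the interior of this ball. Choose $O$ so that $s_T\overline O$ does too, and so that $s_t\overline O\subset\operatorname{int}\Omega\cap\{u<c\}$ for $0\le t\le T$. On $O$, the error $e=\phi_N-\phi$ satisfies
$$e=e^{-\lambda T}e\circ s_T-\int_0^Te^{-\lambda t}\,r_N\circ s_t\,dt.$$
Step 1 and Theorem 2 give the $C^1$ estimate.

If $\lambda$ is the only unstable eigenvalue and is simple, then $\phi$ is the unstable linearizing coordinate. So $\phi=e^{-\lambda T}\phi\circ s_T$ has nonzero gradient on $O$, and its zero set is a piece of the stable manifold. The implicit function theorem completes part 1.

**Step 3: Choice of the law.** The formula $\phi=e^{-\lambda T}\phi\circ s_T$ extends the local eigenfunction to a complex neighborhood $O'$ of $\Gamma$. Choose a real polynomial $P$ with $P>0$ on $\Omega$, $P<1$ on $\Gamma$, and $P>1$ on $\Omega\setminus O'$.

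For small $\varepsilon>0$, let $u$ be the largest psh function that is at most $\ell+O(1)$ and satisfies $u\le\varepsilon\log P$ on $\Omega$. This weighted extremal function is continuous, and $\mu=(dd^cu)^d$ is a probability measure on $\Omega$ [15, 30]. The definition gives
$$|u-V_\Omega|\le C\varepsilon,\qquad u\ge(1-\varepsilon\deg P)V_\Omega+\varepsilon\log|P|.$$
Thus $u<0$ on $\Gamma$. For small $\varepsilon$,
$$\{u\le0\}\subset\{V_\Omega\le C\varepsilon\}\cap\{|P|\le1\}\subset O'.$$

Fix $t_0>0$ such that $P$ has no zeros on $\{V_\Omega\le t_0\}$. There $\log|P|$ is pluriharmonic. Since $V_\Omega$ is maximal off $\Omega$, on that set we have
$$(1-C\varepsilon)V_\Omega\le u-\varepsilon\log|P|\le(1+C\varepsilon)V_\Omega.$$
If two continuous psh functions satisfy $0\le u_1\le u_2$ and vanish on $\Omega$, then $(dd^cu_1)^d\le(dd^cu_2)^d$ on $\Omega$ [25]. Hence
$$(1-C\varepsilon)^d\mu_\Omega\le\mu\le(1+C\varepsilon)^d\mu_\Omega.$$
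So $\mu$ is admissible, and part 1 applies with $c=0$. ∎

## 5 Examples

### 5.1 A Sink with an Explicit Rate

Take $\dot x=-(1+|x|^2)x$ on $[-1,1]^d$, with $\lambda=-1$ and $\phi=x_1/\sqrt{1+|x|^2}$. This eigenfunction is not entire, so no native space estimate applies. On $\{V_\Omega\le c\}$ we have $\operatorname{Re}(z\cdot z)\ge-d\sinh^2c$, with equality at $z_j=i\sinh c$. Thus $c_*=\operatorname{arcsinh}(d^{-1/2})$. With Chebyshev sampling, almost surely,
$$\|\phi_N-\phi\|_{C^1}\le\exp\Big(-\big(\operatorname{arcsinh}(d^{-1/2})-o(1)\big)(d!N)^{1/d}\Big).$$

### 5.2 A Resonant Saddle

The first example of [1] has eigenfunctions $\phi_1=x_1-x_2^2$ and $\phi_2=x_2-\phi_1^2$, with eigenvalues $-1$ and $3$. For $\lambda=-1$, the function $\phi_1^4\phi_2$ solves $De=0$ and vanishes to fifth order at $0$. This contradicts the stability bound of [1, Theorem 5].

Theorem 2 still applies, for every $c$, because (1) has a polynomial solution. For every admissible law, the residual therefore decays faster than every exponential in $k$.

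### 5.3 The Duffing Oscillator

Consider $\dot x_1=x_2$, $\dot x_2=-x_2/2+x_1-x_1^3$ on $[-2,2]^2$, as in [1]. The eigenvalues at $0$ are $(-1\pm\sqrt{17})/4$. The energy is nonincreasing, so orbits starting near $0$ stay in the square. A bounded eigenfunction with the positive eigenvalue must then vanish near $0$. Hence (1) has no $C^1$ solution on the square.

The ratio of the eigenvalues is a quadratic irrational, so the saddle is Diophantine. Theorem 4 applies to any compact forward invariant arc of the basin boundary inside the square. There are laws arbitrarily close to the Chebyshev law for which the zero sets of $\phi_N$ converge geometrically along that arc, although the nodes fill the square and surround both attractors.

## 6 Conclusion

At random nodes, the power function of Gaussian collocation has the same exponential profile for every analytic linear differential operator, and the sampling law determines that profile. This gives error estimates for Koopman eigenfunctions outside the native space. It identifies the equilibrium law as the only admissible law that can work for all nonresonant sinks. It also shows how a stable manifold can be recovered on a domain where the eigenfunction does not exist.

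The results are asymptotic and assume exact arithmetic. They do not cover tensor grids, or convergence of $\phi_N$ itself at resonant saddles. The law in Theorem 4(2) depends on a neighborhood of the part of the manifold to be computed, and choosing it adaptively from data remains open.
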